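# Optimal smoothing in index approximation of regression functions: a proof by deleting one observation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delecroix, Hristache and Patilea approximate a regression function by a regression on one index, and choose the index and the bandwidth by maximizing a single leave-one-out criterion. We give a short proof of their main theorem, with one necessary correction. The proof bounds the effect of deleting one observation, and uses neither $U$-processes nor entropy. We work under their assumptions, including the nondegeneracy conditions that they leave implicit, with four moments and their whole range of bandwidths. The estimated index is then root-$n$ asymptotically normal, whether or not a single-index model holds. The selected bandwidth is equivalent to their bandwidth of order $n^{-1/5}$ if and only if the index regression has zero slope at the ends of the trimmed range. Otherwise it is of smaller order, and we give its exact equivalent.

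## 1 Introduction

A regression function $E(Y|X=x)$ on $\mathbb R^d$ may be approximated by the regression of $Y$ on an index $X\theta$, as in the first step of projection pursuit (Hall (1989)). A kernel estimator of this approximation requires a direction $\theta$ and a bandwidth $h$. For least squares in a single-index model, Härdle, Hall and Ichimura (1993) chose both with one cross-validation criterion.

Delecroix, Hristache and Patilea, in the paper cited below as DHP, extended this rule to linear exponential contrasts and dropped the single-index assumption. Their main result, Theorem 2, makes two assertions: $\widehat\theta$ is root-$n$ asymptotically normal, and $\widehat h/h_n\to1$ for an explicit $h_n$ of order $n^{-1/5}$. Their proof splits the criterion into four parts and expands these into degenerate $U$-processes of orders up to three. It checks a Euclidean property for each process in order to apply Sherman (1994), and goes through the remainder again once a preliminary rate is known.

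Delecroix, Hristache and Patilea (2006) and Hristache, Li and Patilea (2016) develop the same approach under the single-index assumption, the latter for bandwidths between $n^{-1/4}$ and $n^{-1/8}$. Ichimura and Lee (2010) give a general theory of semiparametric $M$-estimators under misspecification.

We treat the difference $R$ between the feasible criterion and the criterion with known link as one random variable. Its mean is a bias term plus a variance term. To bound its fluctuation, we delete one observation. This changes $R$ and $\partial_\theta R$ by ordinary kernel averages, which Bernstein's inequality controls. Burkholder's inequality then shows that both stay close to their means. This one estimate replaces all the $U$-process calculations, and no preliminary rate is needed.

The bandwidth assertion of DHP cannot be proved as printed, because it is false in general (Section 3.2). Their smoother uses only the observations retained by the trimming, so it has a boundary bias, which adds a term in $h^3$ to the risk. We prove their normality assertion whether or not this term is present. We prove their bandwidth assertion when the term vanishes, and the correct replacement when it does not.

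Bounding a cross-validation criterion through the effect of one observation is the idea of algorithmic stability; see Bousquet and Elisseeff (2002), Celisse and Mary-Huard (2015) and Avelin and Viitasaari (2022). Our Lemma 1 is a variant of the Efron–Stein moment inequalities of Boucheron, Bousquet, Lugosi and Massart (2005). Xu, Jia, Chen and Chen (2026) compute the influence of an observation on a different single-index criterion. Boundary bias in kernel regression is classical (Rice (1984)).

Section 2 gives the framework. Section 3 states the theorem and deduces it from one proposition on $R$, which is proved in the appendix. No result of DHP is used.

## 2 Definitions and assumptions

### 2.1 Model assumptions

Let $Z_i=(Y_i,X_i)$, $1\le i\le n$, be independent copies of $Z=(Y,X)\in\mathbb R\times\mathbb R^d$. The contrast is $\psi(y,r)=B(r)+C(r)y$ for $r\in I\subseteq\mathbb R$. Here $B''$ and $C''$ are Lipschitz on compact subsets of $I$, $C'>0$, and $B'(r)+rC'(r)=0$. Thus
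$$\partial_2\psi(y,r)=C'(r)(y-r).$$

The parameter set $\Theta$ is a compact set of vectors with first coordinate one. Interiors, balls and the derivative $\partial_\theta$ refer to the other $d-1$ coordinates. The trimming set $A\subset\mathbb R^d$ is compact, with indicator $I_A$. Each set $A(\theta)=\{x\theta:x\in A\}$ is a finite union of nondegenerate intervals, and $\partial A(\theta)$ denotes the set of endpoints of its components.

**Assumption 1** Each index $X\theta$, $\theta\in\Theta$, has a density $f_\theta$.

Put
$$N_\theta(t)=E(YI_A(X)|X\theta=t)f_\theta(t),\qquad D_\theta(t)=E(I_A(X)|X\theta=t)f_\theta(t).$$
Both vanish off $A(\theta)$. Given $X\theta=t$ and $X\in A$, the response has mean $r_\theta(t)=N_\theta(t)/D_\theta(t)$. Its variance is denoted by $v_\theta(t)$.

**Assumption 2**

1. $N_\theta(x\theta)$ and $D_\theta(x\theta)$ are continuous on $\Theta\times A$, and the latter is bounded away from zero.
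2. $\partial^2_{\theta\theta}[r_\theta(x\theta)]$ exists and is continuous on $\Theta\times A$.
3. $N_\theta''$ and $D_\theta''$ exist and are Lipschitz on $A(\theta)$, uniformly in $\theta$.

**Assumption 3** For some $\delta>0$, $I$ contains the closed $\delta$-neighborhood of $\{r_\theta(x\theta):\theta\in\Theta,\ x\in A\}$.

**Assumption 4** $v_\theta(x\theta)$ is bounded on $\Theta\times A$.

**Assumption 5** $E[\psi(Y,r_\theta(X\theta))I_A(X)]$ has a unique maximizer $\theta_\psi$ on $\Theta$, and it is an interior point.

### 2.2 The estimator

**Condition K** The kernel $K$ is a differentiable symmetric probability density with $K(0)>0$. Both $K$ and $K'$ have bounded variation, $uK(u)\to0$ at infinity, and $\int|u|^3K(u)\,du<\infty$.

For any kernel $L$, write $L_h=L(\cdot/h)/h$. Fix $c_0>0$ and $0<\varepsilon<3/10$, and let $\mathcal H_n=[c_0n^{-1/2+\varepsilon},\,1/\ln n]$. The pair $(\widehat\theta,\widehat h)$ maximizes over $\Theta\times\mathcal H_n$ the criterion
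$$\widehat S(\theta,h)=\frac1n\sum_{i}\psi\big(Y_i,\widehat r^{\,i}_{\theta,h}(X_i\theta)\big)I_A(X_i),\qquad
\widehat r^{\,i}_{\theta,h}(t)=\frac{\sum_{j\ne i}Y_jK_h(t-X_j\theta)I_A(X_j)}{\sum_{j\ne i}K_h(t-X_j\theta)I_A(X_j)}.$$

DHP note that the fitted values may need an adjustment to remain in the domain of $\psi$, and leave it unspecified. We fix a compact $I_0\subset I$ containing the neighborhood in Assumption 3. A fitted value that is undefined or outside $I_0$ is replaced by an arbitrary point of $I_0$. When $\Theta$ is convex, the probability that any replacement occurs tends to zero (see the remark after Lemma 3).

## 3 Convergence results

### 3.1 The index and the bandwidth

Let $\ell_\theta(Z)=\psi(Y,r_\theta(X\theta))I_A(X)$. With derivatives taken at $\theta_\psi$, set
$$M_\psi=E[\partial_\theta\ell_\theta\,(\partial_\theta\ell_\theta)^T],\qquad W_\psi=-E[\partial^2_{\theta\theta}\ell_\theta].$$
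Let $K_1=\int u^2K$, $K_2=\int K^2$ and
$$\phi(z)=\int_z^\infty uK(u)\,du\Big/\int_{-z}^\infty K(u)\,du,\qquad z\ge0 .$$
With $r,D,v$ taken at $\theta_\psi$, define
$$A_1=-\frac{K_1^2}{8}\int_{A(\theta_\psi)}C'(r)\Big(r''+\frac{2r'D'}{D}\Big)^2D,\qquad A_2=-\frac{K_2}{2}\int_{A(\theta_\psi)}C'(r)\,v,$$
$$A_0=-\frac12\Big(\int_0^\infty\phi^2\Big)\sum_{a\in\partial A(\theta_\psi)}C'(r(a))\,r'(a)^2D(a).$$
The constants $A_1,A_2$ and the bandwidth $h_n=(A_2/4A_1)^{1/5}n^{-1/5}$ are those of DHP. The constant $A_0$ accounts for the boundary. Let $h_n^*$ be the maximizer on $\mathcal H_n$ of
$$J(h)=A_0h^3+A_1h^4+\frac{A_2}{nh}.$$
If $A_0=0$, then $h_n^*=h_n$ for large $n$. Otherwise
$$h_n^*\sim\max\big\{(A_2/3A_0)^{1/4}n^{-1/4},\ c_0n^{-1/2+\varepsilon}\big\}=o(h_n).\tag{1}$$

**Theorem 1** *Suppose that Assumptions 1 to 5 and Condition K hold, that $EY^4<\infty$, that $A_1A_2\ne0$ and that $W_\psi$ is invertible. Then*
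$$\widehat h/h_n^*\xrightarrow{P}1\qquad\text{and}\qquad\sqrt n\,(\widehat\theta-\theta_\psi)\xrightarrow{\mathcal D}\mathcal N\big(0,W_\psi^{-1}M_\psi W_\psi^{-1}\big).$$
*In particular, $\widehat h/h_n$ tends in probability to one if $r'_{\theta_\psi}$ vanishes on $\partial A(\theta_\psi)$, and to zero otherwise.*

Both nondegeneracy conditions are implicit in DHP. Without the first, $\widehat h/h_n$ is undefined. As for the second, DHP write a generalized inverse, but their Step 3B requires $W_\psi$ to be positive definite in the free coordinates. We do not need their hypothesis that $A_1$ and $A_2$ are Lipschitz in $\theta$.

Below, $\lesssim$ means inequality up to a constant independent of $n,\theta,h$, for large $n$. The letter $c$ denotes a small positive constant that may change from line to line. Put
$$S_n(\theta)=\frac1n\sum_i\ell_\theta(Z_i),\qquad R(\theta,h)=\widehat S(\theta,h)-S_n(\theta),\qquad s=(nh)^{-1/2}.$$

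**Proposition 1** *Under the conditions of Theorem 1:*

*(a) $R=o_P(1)$ uniformly on $\Theta\times\mathcal H_n$.*

*(b) $R(\theta_\psi,h)=J(h)(1+o_P(1))$ uniformly on $\mathcal H_n$.*

*(c) There is a ball $\Theta_0$ centered at $\theta_\psi$ such that, for each $\eta>0$, with probability tending to one,*
$$|R(\theta,h)-R(\theta_\psi,h)|\lesssim\lambda(h)\|\theta-\theta_\psi\|+s^3+h/n\qquad\text{on }\Theta_0\times\mathcal H_n,$$
*where $\lambda(h)=h^3+n^\eta\,(n^{-1}h^{-3/2}+n^{-1/2}h^{1/2})$.*

**Proof of Theorem 1:** *Consistency.* The function $\ell_\theta$ is continuous in $\theta$ and is $O(1+|Y|)$. Near $\theta_\psi$, the same holds for its first two derivatives. The uniform law of large numbers, (a) and Assumption 5 give $\widehat u=\widehat\theta-\theta_\psi=o_P(1)$. For any $u=o_P(1)$, Taylor's formula gives
$$S_n(\theta_\psi+u)-S_n(\theta_\psi)=u^T\Delta_n-\tfrac12u^TW_\psi u+o_P(\|u\|^2),\tag{2}$$
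where $\Delta_n=\partial_\theta S_n(\theta_\psi)$. Since $\theta_\psi$ is an interior maximum, $W_\psi$ is positive definite and $\sqrt n\Delta_n\to\mathcal N(0,M_\psi)$ in law.

*The bandwidth.* Fix $0<\eta<\min(\varepsilon,1/10)$. On $\mathcal H_n$ we have $|J|\gtrsim h^4+s^2\gtrsim n^{-4/5}$ and $nh^2\gtrsim n^{2\varepsilon}$. Hence $\lambda^2+s^3+1/n=o(|J|)$ uniformly. By (b), (c) and (2), the inequality $\widehat S(\theta_\psi,h_n^*)\le\widehat S(\widehat\theta,\widehat h)$ yields
$$J(h_n^*)(1+o_P(1))\le J(\widehat h)(1+o_P(1))+O_P\big(n^{-1/2}+\lambda(\widehat h)\big)\|\widehat u\|-c\|\widehat u\|^2 .$$
The last two terms add up to at most $O_P(1/n+\lambda(\widehat h)^2)=o_P(|J(\widehat h)|)$. As $J(\widehat h)\le J(h_n^*)<0$, it follows that $J(\widehat h)/J(h_n^*)\to1$ in probability.

The function $f(x)=-J(e^x)$ satisfies $f''\ge f$, and its minimum on $\ln\mathcal H_n$ is at $\ln h_n^*$. Therefore
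$$J(h)/J(h_n^*)\ge1+\tfrac12\ln^2(h/h_n^*)\qquad\text{on }\mathcal H_n,$$
and $\widehat h/h_n^*\to1$ in probability.

*The index.* We have $n^{-1/4}\lesssim h_n^*\lesssim n^{-1/5}$. For bandwidths of these orders, $\lambda=o(n^{-1/2})$ and $s^3+h/n=o(1/n)$. We finish with the usual comparison, as in Sherman (1994). Let $u_n=W_\psi^{-1}\Delta_n$. By (c) and (2),
$$0\le\widehat S(\widehat\theta,\widehat h)-\widehat S(\theta_\psi+u_n,\widehat h)=-\tfrac12(\widehat u-u_n)^TW_\psi(\widehat u-u_n)+o_P(\|\widehat u\|^2+1/n).$$
Since $\|\widehat u\|^2\le2\|\widehat u-u_n\|^2+O_P(1/n)$, this forces $\widehat u=u_n+o_P(n^{-1/2})$. ■

### 3.2 The boundary term

The case $A_0\neq0$ does occur. Let $X$ be uniform on the unit sphere $A$ of $\mathbb R^3$. Let $Y$ be the square of its first coordinate plus an independent standard normal error. Take $\psi(y,r)=2yr-r^2$, a Gaussian kernel, and $\Theta=\{(1,\vartheta):\|\vartheta\|\le1\}$.

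Then $X\theta$ is uniform on $[-\|\theta\|,\|\theta\|]$. Averaging over the circle $\{x\in A:x\theta=t\}$ gives
$$r_\theta(t)=\frac13+\kappa_\theta\Big(\frac{t^2}{\|\theta\|^2}-\frac13\Big),\qquad\kappa_\theta=\frac{3\|\theta\|^{-2}-1}{2}\in\Big[\frac14,1\Big].$$
Hence $E\ell_\theta=\frac19+\frac4{45}\kappa_\theta^2$. Its unique maximizer is $\theta_\psi=(1,0,0)$, and $W_\psi$ is $8/15$ times the identity. The constants $A_1$ and $A_2$ are nonzero and depend smoothly on $\theta$, and every hypothesis of Theorem 2 of DHP holds.

However, $r'_{\theta_\psi}(\pm1)=\pm2$, so Theorem 1 gives $\widehat h/h_n\to0$. The missing term is lost in display (24) of DHP. There a first-order term is discarded by the symmetry of $K$, although the domain of integration is not symmetric near $\partial A(\theta_\psi)$.

## 4 Appendix

### 4.1 Appendix 1: inequalities

We use three classical facts. Here $\|\cdot\|_p$ is the norm of $L^p(P)$ and $p\ge2$.

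* *Bernstein's inequality*, in integrated form (see Boucheron, Lugosi and Massart (2013), Chapter 2). If the $\xi_i$ are independent and centered, with $|\xi_i|\le M$, then $\|\sum\xi_i\|_p\le c_p\{(\sum E\xi_i^2)^{1/2}+M\}$.
* *Burkholder's inequality* (Burkholder (1973)). Martingale differences $d_j$ satisfy $\|\sum d_j\|_p\le c_p\|(\sum d_j^2)^{1/2}\|_p$.
* *Interpolation* (Nirenberg (1959)). If $|g|\le\alpha\le1$ and $|\nabla^mg|\le1$ on the unit ball of $\mathbb R^d$, then $|\nabla^kg|\le c_{d,m}\,\alpha^{1-k/m}$ there, for $k\le m$.

For deterministic $\zeta>0$, write $\xi\prec\zeta$ if $\|\xi\|_p\le c_{p,\eta}\,n^\eta\zeta$ for all $p$ and all $\eta>0$, uniformly in $\theta$, $h$ and the observation indices. This is a moment version of a notation of Erdős, Knowles and Yau (2013).

The relation is preserved by sums and products. It is also preserved by maxima of polynomially many variables, because $\|\max_{k\le m}|\xi_k|\|_p\le m^{1/p}\max_k\|\xi_k\|_p$. Now suppose that $\xi$ and $\zeta$ are Lipschitz in $(\theta,h)$ with a nonrandom constant $n^q$, and that $\zeta\ge n^{-q}$, for some fixed $q$. A grid of mesh $n^{-2q-1}$ then shows that
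$$\xi\prec\zeta\quad\Longrightarrow\quad\sup_{\theta,h}|\xi|/\zeta\prec1.\tag{3}$$

**Lemma 1** *Let $F$ be a bounded function of $Z_1,\dots,Z_n$, and let $F_j$ be a bounded function of the observations other than $Z_j$. Let $w>0$ satisfy $Ew(Z)^2\le\sigma^2$ and $w^2\le n\sigma^2$. If $(F-F_j)/w(Z_j)\prec1$, then $F-EF\prec\sigma\sqrt n$.*

**Proof:** Write $F-F_j=w(Z_j)\xi_j$, and let $E_j$ denote expectation given $Z_1,\dots,Z_j$. Since $E_jF_j=E_{j-1}F_j$, the differences $d_j=E_jF-E_{j-1}F$ satisfy
$$|d_j|\le w(Z_j)|E_j\xi_j|+\sigma(E_{j-1}\xi_j^2)^{1/2}.$$
Conditional expectation contracts $L^p$, so $\max_j|d_j|/(w(Z_j)+\sigma)\prec1$. Bernstein's inequality gives $\sum w(Z_j)^2\prec n\sigma^2$. Hence $\sum d_j^2\prec n\sigma^2$, and Burkholder's inequality completes the proof. ■

### 4.2 Appendix 2: proof of Proposition 1

Step 1 proves (a). Steps 2 and 3 are deterministic, and Step 4 computes the mean of $R$. Step 5 is the deletion argument.

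**Preliminaries.** We may assume that $X\in A$ almost surely. Indeed, condition on which observations fall in $A$. They form a sample of size $m\sim pn$, where $p=P(X\in A)$, from the law of $Z$ given $X\in A$. Passing to this sample multiplies $R$ by $n/m$, divides $A_0$ and $A_1$ by $p$, and leaves $A_2$ unchanged. The assertions are therefore unaffected. The only facts about $\mathcal H_n$ used below are that $h\ge n^{-1/2}$ and that $h\to0$ uniformly, and these hold with $m$ in place of $n$.

Now $X$ is bounded, $D_\theta$ is the density of $X\theta$, and $D_\theta$ and $E(Y^2|X\theta)$ are bounded. By Assumption 2.1 and compactness, $D_\theta(t)$ and $r_\theta(t)$ are uniformly continuous on $\{(\theta,t):\theta\in\Theta,\ t\in A(\theta)\}$.

We often omit $\theta$, and write $V_i=X_i\theta$ and $\rho_i=r(V_i)$. Put
$$N^h=K_h*N,\qquad D^h=K_h*D,\qquad U=N^h-rD^h .$$
Let $\widetilde Y_i$ be $Y_i$ clipped to $[-1/s,1/s]$, and let $\overline Y_i=1+|\widetilde Y_i|$. Since $1/s\ge n^{1/4}$ and $EY^4<\infty$, with probability tending to one no $Y_i$ is clipped for any $h\in\mathcal H_n$. Define
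$$g_{ij}=\frac{K_h(V_i-V_j)}{n-1}\,(\widetilde Y_j,1),\qquad\widehat G_i=(\widehat N_i,\widehat D_i)=\sum_{j\ne i}g_{ij},\qquad G_i=(N^h,D^h)(V_i).$$
The function $L=K+|K'|$ is bounded and integrable. Moreover $K'$ is continuous, being a derivative of bounded variation.

**Lemma 2** *Let $f(y,x)=f_0(x)+yf_1(x)+|y|f_2(x)$, where $|f_k(x)|\lesssim L_h(t-x\theta)$ for some $t$. Then*
$$\Big\|\frac1{n-1}\sum_{i\ne j}f(\widetilde Y_i,X_i)-Ef(Y,X)\Big\|_p\lesssim c_p\,s .$$

**Proof:** Each $f(\widetilde Y_i,X_i)$ has second moment $O(1/h)$ and is bounded by $O(1/(sh))=O(ns)$. Clipping changes its mean by $O(s)$, since $|Y-\widetilde Y|\le sY^2$. Apply Bernstein's inequality. ■

**STEP 1: proof of (a)**

Lemma 2, applied given $Z_i$, and (3) show that $\max_i|\widehat G_i-G_i|=o_P(1)$ uniformly. Uniform continuity of $r$ gives $U\to0$ uniformly. Hence $\max_i|\widehat N_i-\rho_i\widehat D_i|=o_P(1)$ uniformly. For fixed $\gamma>0$, the indices with $\widehat D_i\ge\gamma$ therefore contribute $o_P(1)$ to $R$.

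To count the other indices, choose $c$ with $K\ge c$ on $[-c,c]$, and cut the range of $X\theta$ into $O(1/h)$ cells of length $ch$. If a cell contains $k$ of the $V_i$, each of them has $\widehat D_i\ge c(k-1)/(nh)$. So only $O(1/h+\gamma n)$ indices have $\widehat D_i<\gamma$. Each contributes $O(1+|Y_i|)/n$ to $R$. By the Cauchy–Schwarz inequality, $\sup|R|\lesssim\sqrt\gamma+o_P(1)$. Let $\gamma\to0$.

**STEP 2: regularity in $\theta$**

The assumptions give smoothness of $N_\theta(t)$ and $D_\theta(t)$ in $t$ only. The next lemma saves us from assuming joint smoothness.

**Lemma 3** *There is a closed ball $\Theta_0$, centered at $\theta_\psi$ and interior to $\Theta$, on which $A(\theta)$ has a constant number of components, with endpoints Lipschitz in $\theta$. The functions $N,D,N',D'$, and hence $r,r'$, are Lipschitz on $\{(\theta,t):\theta\in\Theta_0,\ t\in A(\theta)\}$.*

**Proof:** Let $O\subset\Theta$ be open and convex, with $\theta_\psi\in O$. We first show that a gap of $A(\theta)$ cannot close within $O$. The reason is that its two sides would then overlap and make the density jump.

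Suppose that a gap of $A(\theta_1)$ around $t_1$ splits $A$ into compact sets $A^-$ and $A^+$, and that $\max A^-\theta_*=\min A^+\theta_*=t_*$, where $\theta_1,\theta_*\in O$. Put $f(x)=x\theta_*-t_*$ and $g(x)=x\theta_1-t_1$. On $A^\pm$ we have $\pm f\ge0$ and $m\le\pm g\le M$, for some $m,M>0$. For small $|\mu|$,
$$f+\mu g=(1+\mu)(x\theta_\mu-t_\mu),\qquad\text{where }\theta_\mu\in O\text{ and }(\theta_\mu,t_\mu)\to(\theta_*,t_*)\text{ as }\mu\to0.$$

The point $t_*$ is interior to $A(\theta_*)$. Otherwise $f$ omits, say, an interval $(0,c)$. For small $\mu>0$, the set $\{x\in A:0<f+\mu g<c\}$ then equals $A^+\cap\{f=0\}$, which is nonempty and has probability zero. This is impossible, since $D_{\theta_\mu}$ is positive on $A(\theta_\mu)$, a union of nondegenerate intervals.

For $\mu>0$ we have $|f-\mu g|=\big||f|-\mu|g|\big|$ on $A$. Hence
$$P\big(|f(X)|\le\mu(M+m)\big)\le P\big(|f(X)-\mu g(X)|\le\mu M\big).$$
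Divide by $2\mu$ and let $\mu\to0$. Continuity of $D$ gives $(M+m)D_{\theta_*}(t_*)\le MD_{\theta_*}(t_*)$, a contradiction.

Thus every gap persists throughout $O$. The components of $A(\theta)$ are therefore the images $A^l\theta$ of fixed compact sets $A^l$, and their endpoints are Lipschitz. Let $\Theta_0\subset O$ be a closed ball centered at $\theta_\psi$.

Next take a smooth $\chi$ supported in $[1,2]$, with $\int\chi=1$ and $\int u\chi=\int u^2\chi=0$. Put
$$Q_\tau(\theta,t)=E[Y\chi_\tau(X\theta-t)]=\int\chi(u)N_\theta(t+\tau u)\,du.$$
Let $\theta\in\Theta_0$, let $t$ lie in the left half of a component, and let $\tau\le\tau_0$, a small constant. On the ball of radius $c\tau$ about $(\theta,t)$, the second expression and Assumption 2.3 give $Q_\tau-Q_{2\tau}=O(\tau^3)$. The first expression shows that the seventh derivatives of this difference are $O(\tau^{-7})$. By interpolation on this ball, its derivatives of order $k\le2$ are $O(\tau^{3(1-k/7)-k})=O(\tau^{1/7})$.

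Summing over $\tau=2^{-j}\tau_0$ shows that $Q_\tau$ and $\partial_tQ_\tau$ have uniformly bounded gradients along this sequence. The region considered is a bi-Lipschitz image of $\Theta_0\times[0,1]$, so their limits $N$ and $N'$ are Lipschitz on it. Reflect $\chi$ to treat the right halves, and replace $Y$ by $1$ to treat $D$. ■

*Remark.* If $\Theta$ is convex, take its interior for $O$. By continuity, $A^l\theta$ is an interval for every $\theta\in\Theta$, of length at least $P(X\in A^l)/\sup D$. Then $D^h\ge c$ on every $A(\theta)$. By Step 1, with probability tending to one no fitted value is adjusted.

From now on $\theta\in\Theta_0$. By compactness, distinct endpoints of $A(\theta)$ are at distance at least $2c$, and $D^h\ge c$ on $A(\theta)$.

**STEP 3: the bias and variance terms**

**3A: The bias.** On $A(\theta)$ put $b=U/D^h=N^h/D^h-r$. We have
$$U(t)=\int K(u)\{r(t+hu)-r(t)\}D(t+hu)\,du,\qquad D^h(t)=\int K(u)D(t+hu)\,du.\tag{4}$$
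Both integrals run over $\{u:t+hu\in A(\theta)\}$, whose endpoints are $z_a=(a-t)/h$, $a\in\partial A(\theta)$.

Let $a$ be the endpoint nearest to $t$. On $|u|\le c/h$, the domain of integration coincides with a half-line ending at $z_a$. The factors of $K(u)$ in (4) are $hu\,r'(t)D(t)+O(h^2u^2)$ and $D(t)+O(h|u|)$. Also $r'(t)=r'(a)+O(h|z_a|)$, and $z\phi(z)$ is bounded. Therefore
$$b(t)=\pm h\,r'(a)\,\phi(|z_a|)+O(h^2),\tag{5}$$
with the plus sign at a left endpoint. As $\phi$ is bounded and integrable, $|b|\lesssim h$ and $\int|b|\lesssim h^2$. At a fixed interior point $t$, a second-order expansion in (4) and dominated convergence give
$$h^{-2}b(t)\to\tfrac12K_1\,(r''+2r'D'/D)(t).\tag{6}$$

Now let $(\theta,t)$ move along a path at bounded speed. For a quantity $q$, let $|\dot q|$ be the upper limit of its absolute difference quotients. By Lemma 3, the two factors of $K(u)$ in (4) change at rates $O(h|u|)$ and $O(1)$. At the moving limit $z_a$, their sizes are $O(h|z_a|)$ and $O(1)$. Since $|b|\lesssim h$, Leibniz's rule gives
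$$|\dot b|\lesssim h+h\sum_a(1+|z_a|)K(z_a)\,|\dot z_a|.\tag{7}$$

We use (7) twice. First take $t=x\theta$, so that $|\dot z_a|\lesssim1/h$. Together with (5), this gives a function $\overline b=\overline b_{\theta,h}$, vanishing off $A(\theta)$, such that
$$|b(x\theta)|+h\,\big|\partial_\theta[b_\theta(x\theta)]\big|\le\overline b(x\theta),\qquad\overline b\lesssim h,\qquad\int\overline b\lesssim h^2.\tag{8}$$

Secondly, consider
$$J_b(\theta,h)=\int\{\psi(r,r+b)-\psi(r,r)\}D\,dt=-\int b^2\Big(\int_0^1uC'(r+ub)\,du\Big)D\,dt .$$
Parametrize each component of $A(\theta)$ affinely by $[0,1]$, and hold this parameter fixed as $\theta$ moves. The Jacobian is Lipschitz in $\theta$, and now $|\dot z_a|\lesssim|z_a|$. So (7) bounds the rate of change of $J_b$ by a multiple of
$$\int(b^2+|b||\dot b|)\,dt\lesssim h\int|b|+h^3\int(1+z^2)K(z)\,dz\lesssim h^3.$$

At $\theta_\psi$, (5) gives $J_b\sim A_0h^3$ if $A_0\ne0$. If $A_0=0$, it gives $|b|\lesssim h^2$, and then $J_b\sim A_1h^4$ by (6) and dominated convergence. Thus
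$$J_b(\theta_\psi,h)\sim A_0h^3+A_1h^4,\qquad|J_b(\theta,h)-J_b(\theta_\psi,h)|\lesssim h^3\|\theta-\theta_\psi\|.\tag{9}$$

**3B: The variance.** Put $e_\theta=Y-r_\theta(X\theta)$ and
$$J_v(\theta,h)=-\frac{E[e_\theta^2\,q_\theta(X\theta)]}{2(n-1)h},\qquad q_\theta=(K^2)_h*\frac{C'(r)D}{(D^h)^2},$$
where the quotient is zero off $A(\theta)$.

By Lemma 3, the functions $D$ and $C'(r)D$ on $\mathbb R$ are uniformly bounded, have uniformly bounded variation, and are Lipschitz in $\theta$ for the $L^1(dt)$ norm. These three properties survive convolution with $K_h$ or $(K^2)_h$, and division by $\max(D^h,c)^2$. Hence $q_\theta$ has them too.

In $E[e_\theta^2q_\theta(X\theta)]$, replace $\theta$ by $\theta'$ first in the subscript of $q$, then in its argument, and finally in $e_\theta$. Let $\omega=\|\theta-\theta'\|\sup_A\|x\|$. Since $v_\theta D_\theta$ is bounded, the three changes are at most multiples of
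$$\int|q_\theta-q_{\theta'}|,\qquad\int\big(\text{variation of }q_{\theta'}\text{ on }[t-\omega,t+\omega]\big)\,dt,\qquad E|e_\theta^2-e_{\theta'}^2|.$$
Each is $O(\omega)$. Moreover, at $\theta_\psi$, $q\to K_2C'(r)/D$ in $L^1(A(\theta_\psi))$ as $h\to0$. Thus
$$J_v(\theta_\psi,h)\sim A_2s^2,\qquad|J_v(\theta,h)-J_v(\theta_\psi,h)|\lesssim s^2\|\theta-\theta_\psi\|.\tag{10}$$

**STEP 4: the mean of $R$**

Put $G_i^0=D^h(V_i)(\rho_i,1)$, so that $G_i-G_i^0=(D^hb,0)(V_i)$. The points $G_i^0$ lie in a fixed compact set, near which $(N,D)\mapsto\psi(y,N/D)$ has Lipschitz second derivatives. Multiply this map by a smooth cutoff equal to one near that set, and call the result $\Psi(y,G)$, $G\in\mathbb R^2$. It is affine in $y$. The function $\Psi$, its derivatives $\Psi'$ and $\Psi''$ in $G$, and the Lipschitz constant of $\Psi''$ are all $O(1+|y|)$.

By Step 1, with probability tending to one, $R$ coincides on $\Theta_0\times\mathcal H_n$ with
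$$\widetilde R=\frac1n\sum_i\big\{\Psi(\widetilde Y_i,\widehat G_i)-\Psi(\widetilde Y_i,G_i^0)\big\}.$$
We claim that
$$E\widetilde R=J_b+J_v+O(s^3+h/n).\tag{11}$$

The fourth moment gives $E|Y-\widetilde Y|\lesssim s^3$ and $E|Y-\widetilde Y|^2\lesssim s^2$. In the expectation of the first summand, we may therefore replace $\widetilde Y_1$ by $Y_1$ at cost $O(s^3)$. We may then replace $Y_1$ by $\rho_1$ at no cost, since $\widehat G_1$ and $G_1^0$ depend on $Z_1$ only through $V_1$.

With $\xi=(\xi_N,\xi_D)=\widehat G_1-G_1$, expand about $G_1$ and evaluate the Hessian at $G_1^0$:
$$\Psi(\rho_1,\widehat G_1)=\Psi(\rho_1,G_1)+\Psi'(\rho_1,G_1)\xi-\frac{C'(\rho_1)(\xi_N-\rho_1\xi_D)^2}{2D^h(V_1)^2}+O\big(|b(V_1)||\xi|^2+|\xi|^3\big).$$
The first term, less $\Psi(\rho_1,G_1^0)$, has mean $J_b$. By Lemma 2, the remainder has mean $O(h^2s^2+s^3)$, and $h^2s^2=h/n$.

Let $\xi^\circ$ be $\xi$ computed without clipping. Then $E|\xi-\xi^\circ|\lesssim s^3$. Given $V_1$, this difference has mean $O(s)$, and its conditional variance has expectation $O(s^4)$. Hence $E|\xi-\xi^\circ|^2\lesssim s^4$. So we may replace $\xi$ by $\xi^\circ$ in the two middle terms at cost $O(s^3)$.

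The linear term now has mean zero. For the quadratic term, split $Y_2-\rho_1=(Y_2-\rho_2)+(\rho_2-\rho_1)$. Since $r$ is Lipschitz,
$$(n-1)E[(\xi_N^\circ-\rho_1\xi_D^\circ)^2|V_1]=\operatorname{var}[K_h(V_1-V_2)(Y_2-\rho_1)|V_1]=E[K_h(V_1-V_2)^2(Y_2-\rho_2)^2|V_1]+O(h).$$
The quadratic term therefore has mean $J_v+O(h/n)$, which proves (11).

**STEP 5: the effect of deleting one observation**

To handle a function of $\theta$ and its gradient together, put $|f|_*=|f|+h|\partial_\theta f|$. Then $|fg|_*\le|f|_*|g|_*$ and $|K_h(V_i-V_j)|_*\lesssim L_h(V_i-V_j)$. In particular $|G_i^0|_*\lesssim1$, so the chain rule gives
$$|H(y,f)-H(y,G_i^0)|_*\lesssim(1+|y|)\,|f-G_i^0|_*\qquad\text{for }H=\Psi\text{ and }H=\Psi'.\tag{12}$$
Lemma 2, applied to $\widehat G_i$ and to $h\,\partial_\theta\widehat G_i$, shows that
$$\Xi=1+\max_i|\widehat G_i-G_i|_*/s\prec1.$$
Also $|g_{ij}|_*\lesssim\overline Y_jL_h(V_i-V_j)/n\lesssim s$. By (8), for $0\le u\le1$,
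$$|\widehat G_i-ug_{ij}-G_i^0|_*\lesssim\Xi\,\{s+\overline b(V_i)\}.\tag{13}$$

Let $F=n\widetilde R$. Obtain $F_j$ by dropping the $j$th summand and removing $g_{ij}$ from every other $\widehat G_i$. Then $F_j$ does not involve $Z_j$, and $F-F_j=T_1+T_2+T_3$, where
$$T_1=\Psi(\widetilde Y_j,\widehat G_j)-\Psi(\widetilde Y_j,G_j^0),\qquad T_2=\sum_{i\ne j}\Psi'(\widetilde Y_i,G_i^0)\,g_{ij},$$
$$T_3=\sum_{i\ne j}\int_0^1\big\{\Psi'(\widetilde Y_i,\widehat G_i-ug_{ij})-\Psi'(\widetilde Y_i,G_i^0)\big\}g_{ij}\,du .$$
By (12) and (13),
$$|T_1|_*\lesssim\Xi\,\overline Y_j\{s+\overline b(V_j)\},\qquad|T_3|_*\lesssim\Xi\,\overline Y_j\cdot\frac1{n-1}\sum_{i\ne j}\overline Y_i\{s+\overline b(V_i)\}L_h(V_i-V_j).$$
By Lemma 2, the last average is at most a multiple of $s+(L_h*\overline b)(V_j)$, plus a term $\prec s$.

The remaining term is
$$T_2=\frac1{n-1}\sum_{i\ne j}(\widetilde Y_i-\rho_i)\,\frac{C'(\rho_i)(\widetilde Y_j-\rho_i)}{D^h(V_i)}\,K_h(V_i-V_j).$$
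With $Y_i$ in place of $\widetilde Y_i$, each summand has mean zero given $Z_j$, because $E(Y_i-\rho_i|V_i)=0$. This holds for every $\theta$, so the gradient of the summand has mean zero as well. No single-index assumption is involved. Lemma 2 gives $|T_2|_*/\overline Y_j\prec s$.

Altogether,
$$|F-F_j|_*/w(Z_j)\prec1,\qquad\text{where }w(Z_j)=\overline Y_j\,(s+\overline b+L_h*\overline b)(V_j).$$
Young's convolution inequality and $\overline Y_j^2\lesssim nh$ give
$$Ew^2+n^{-1}\sup w^2\lesssim s^2+\int\overline b^{\,2}+h\sup\overline b^{\,2}\lesssim s^2+h^3.$$
Apply Lemma 1 to $F$ and to each coordinate of $h\,\partial_\theta F$. For $\Phi=\widetilde R-E\widetilde R$ we obtain
$$|\Phi|+h|\partial_\theta\Phi|\prec n^{-1/2}(s+h^{3/2}).\tag{14}$$

If $A_0=0$ and $\theta=\theta_\psi$, then $|b|\lesssim h^2$. The same argument, with $|\cdot|$ in place of $|\cdot|_*$ and $\overline b$ a multiple of $h^2$, gives $\Phi\prec n^{-1/2}(s+h^2)$. Whatever the value of $A_0$, therefore,
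$$\Phi(\theta_\psi,h)\prec n^{-1/2}|J(h)|^{1/2}\lesssim n^{-1/10}|J(h)|.\tag{15}$$

**Proof of (b) and (c).** The kernel is Lipschitz, $X$ is bounded, $h\ge n^{-1/2}$, and $\widetilde Y_i$ is a Lipschitz function of the clipping level $1/s\le\sqrt n$. So $\Phi$ is Lipschitz in $(\theta,h)$ with a nonrandom constant polynomial in $n$, and (3) is available.

Assertion (b) follows from (15), (3) and (9)–(11), since $s^3+h/n=o(s^2)$.

For (c), integrate (14) along the segment from $\theta_\psi$ to $\theta$, using Minkowski's inequality. This gives
$$\Phi(\theta,h)-\Phi(\theta_\psi,h)\prec(n^{-1}h^{-3/2}+n^{-1/2}h^{1/2})\|\theta-\theta_\psi\|+s^3,$$
where $s^3$ has been added so that (3) applies. With probability tending to one, this bound multiplied by $n^\eta$ holds on all of $\Theta_0\times\mathcal H_n$. Adding (9)–(11), and noting that $s^2\le n^{-1}h^{-3/2}$, we obtain (c). ■

## REFERENCES

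Avelin, B. and Viitasaari, L. (2022). Concentration inequalities for leave-one-out cross validation. arXiv:2211.02478.

Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.*, **33**, 514-560.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *J. Mach. Learn. Res.*, **2**, 499-526.

Burkholder, D.L. (1973). Distribution function inequalities for martingales. *Ann. Probab.*, **1**, 19-42.

Celisse, A. and Mary-Huard, T. (2015). Theoretical analysis of cross-validation for estimating the risk of the $k$-nearest neighbor classifier. arXiv:1508.04905.

[DHP] Delecroix, M., Hristache, M. and Patilea, V. Optimal smoothing in semiparametric index approximation of regression functions. Manuscript, ENSAI-CREST and Université d'Orléans.

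Delecroix, M., Hristache, M. and Patilea, V. (2006). On semiparametric $M$-estimation in single-index regression. *J. Statist. Plann. Inference*, **136**, 730-769.

Erdős, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré*, **14**, 1837-1926.

Hall, P. (1989). On projection pursuit regression. *Ann. Statist.*, **17**, 573-588.

Härdle, W., Hall, P. and Ichimura, H. (1993). Optimal smoothing in single-index models. *Ann. Statist.*, **21**, 157-178.

Hristache, M., Li, W. and Patilea, V. (2016). A semiparametric single-index estimator for a class of estimating equation models. arXiv:1608.04244.

Ichimura, H. and Lee, S. (2010). Characterization of the asymptotic distribution of semiparametric M-estimators. *J. Econometrics*, **159**, 252-266.

Nirenberg, L. (1959). On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa*, **13**, 115-162.

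Rice, J. (1984). Boundary modification for kernel regression. *Comm. Statist. Theory Methods*, **13**, 893-900.

Sherman, R.P. (1994). Maximal inequalities for degenerate $U$-processes with applications to optimization estimators. *Ann. Statist.*, **22**, 439-459.

Xu, J., Jia, Y., Chen, Y. and Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.
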